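# Organizational Networks that Guarantee an Equilibrium of Production and Management Efforts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Nath and Narayanaswamy, each member of an organization divides her time between producing and managing, and collects shares of the output of those she influences. On a tree, a pure Nash equilibrium exists whatever the shares are. We ask which other organization charts have this property.

We answer the question for all directed networks, assuming that influence travels along directed paths and that productivity has one multiplicative factor per influencer. Call a network *aligned* if unrelated managers of a common subordinate always have the same influencers, and no three agents all influence one another. In the exponential productivity model with communication noise $\beta>0$, a pure equilibrium exists under every reward sharing scheme if and only if $\beta\le1$ or the network is aligned. In particular, the general existence theorem of the original paper fails with four agents. Best responses converge to a unique equilibrium under every scheme if and only if the network is acyclic and aligned, and nobody has more than $1/\beta$ direct bosses. On general acyclic networks, deciding whether a pure equilibrium exists is NP-hard for each $\beta>1$, and finding an approximate one is PPAD-hard for each $0<\beta\le1$.

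**Keywords:** Organizational networks; Unity of command; Reward sharing; Pure Nash equilibrium; Best response dynamics; Computational complexity.

## 1 Introduction

A classical rule of management says that each employee should answer to one boss (Fayol, 1916). Many firms break it. In a matrix organization, for example, an engineer reports to a project manager and to a functional manager, who belong to different chains of command.

Nath and Narayanaswamy (2013) proposed a game in which the strategic effect of this choice can be studied. Each agent splits a unit of effort between production and communication. Communication makes the agents below her more productive, and she is paid a share of their output. The payoffs are not concave, but on a tree backward induction yields a pure equilibrium for every choice of shares.

With several bosses there is no such order of play, since the return to instructing a worker depends on how well her other bosses instruct her. Compensation also changes more often than reporting lines do, so one wants a chart that works under any compensation plan. We therefore ask: *on which networks does an equilibrium exist, and on which do the agents reach it, under every reward sharing scheme?*

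Theorem 5 of the original paper asserts existence on all networks. Its proof finds a solution of the first-order conditions, which need not be an equilibrium of a non-concave game. We show that the answer depends on the chart in a simple way.

### 1.1 Overview of the Main Results

Two agents are *co-managers* if they influence a common agent and neither influences the other. An acyclic network is *aligned* if co-managers always have the same influencers. A worker may thus have two bosses who answer to the same people, but not two unrelated bosses who answer to different people.

Our first result covers a class of smooth technologies with multiplicative productivity. If best responses never jump, a pure equilibrium exists on every network. If they can jump, the networks that guarantee one are exactly the aligned networks (Theorem 1). In the exponential productivity (EP) model, jumps occur exactly when $\beta>1$. In that case we also find the largest cap on shares that guarantees existence on all acyclic networks (Corollary 2).

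We next characterize convergence in the EP model. Best responses converge to a unique equilibrium under every scheme exactly when the network is acyclic and aligned and nobody has more than $1/\beta$ direct bosses (Theorem 2). Better communication thus permits more bosses, but it never removes the need for alignment. For $0<\beta\le1/2$, every unaligned acyclic network has a scheme whose only pure equilibrium is unstable even under gradual adjustment (Theorem 3).

Finally, equilibrium problems in the EP model are hard for every fixed $\beta>0$, already with three levels and at most two direct bosses per agent (Theorem 4). The longer proofs are in the appendices.

## 2 A Network Model with Several Bosses

Let $G$ be a directed graph without loops on the agents $N=\{1,\dots,n\}$. Agent $i$ *influences* $j\ne i$ if there is a directed path from $i$ to $j$. Write $R_j$ for the set of influencers of $j$, and $E_i$ for the set of agents that $i$ influences.

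Agent $i$ chooses a production effort $x_i\in[0,1]$ and spends $1-x_i$ on communication. A *reward sharing scheme* $H$ specifies shares $h_{ij}\ge0$ for $j\in E_i$. Payoffs and productivities are

$$u_i(\mathbf x)=p_i f(x_i)+\sum_{j\in E_i}h_{ij}\,p_jx_j,\qquad p_j=\prod_{k\in R_j}\mu_k\,q(x_k),\tag{1}$$

where the $\mu_k\in(0,1]$ are constants. We assume throughout that $f$ and $q$ are twice continuously differentiable on $[0,1]$, with

$$f''<0,\qquad f'(x^\circ)=0\ \text{ for some }x^\circ\in(0,1],\qquad q>0,\qquad q'<0.\tag{2}$$

We call $(f,q)$ the *technology*. The *EP model* of Nath and Narayanaswamy is

$$f(x)=x-\frac{x^2}{2}-b\,\frac{(1-x)^2}{2},\qquad q(x)=e^{-\beta x},$$

with communication cost $b\ge0$ and noise $\beta>0$. Here $x^\circ=1$, and we put $c=1+b$. On a tree, this is their hierarchical model. On other networks, it is the instance of their general model that keeps the same productivity formula. *Equilibrium* always means pure Nash equilibrium.

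Two agents are *partners* if each influences the other. An influencer of $j$ who is not a partner of $j$ is a *superior* of $j$. A superior $i$ of $j$ is a *direct boss* if $i$ is not a superior of any other superior of $j$.

**Definition 1 (Aligned Network).** A network is *aligned* if

- (A1) $R_i=R_k$ for any two co-managers $i$ and $k$, and
- (A2) no agent has two partners.

Condition (A2) is vacuous for acyclic networks. Trees are aligned. So are networks made of successive tiers in which everyone reports to the whole tier above.

### 2.1 Main Results

Define the *stake* of agent $i$ by

$$A_i=\sum_{j\in E_i}h_{ij}\,\frac{p_jx_j}{p_i\,q(x_i)}.\tag{3}$$

Neither $A_i$ nor $p_i$ depends on $x_i$, and $u_i=p_i\,[f(x_i)+A_iq(x_i)]$. The best responses of $i$ therefore form the set $B(A_i)$, where

$$B(A)=\operatorname*{arg\,max}_{x\in[0,1]}\ \{f(x)+Aq(x)\},\qquad A\ge0 .$$

The technology *has a jump* if $B(A)$ is not an interval for some $A$. A single point counts as an interval.

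**Lemma 1 (Best Responses).**

(a) If $A<A'$, $x\in B(A)$ and $x'\in B(A')$, then $x\ge x'$.

(b) There is $A_0>0$ such that, on $[0,A_0]$, $B(A)$ is a single point $X(A)>0$. The function $X$ has a bounded, strictly negative derivative there, and $X(0)=x^\circ$.

*Proof.* Adding the two optimality inequalities gives $(A'-A)(q(x')-q(x))\ge0$, which proves (a). For small $A$, we have $f''+Aq''<0$ on $[0,1]$. Moreover, $f'+Aq'$ is positive at $0$ and non-positive at $x^\circ$. Its unique zero $X(A)\in(0,x^\circ]$ is the maximizer, and $X'=-q'/(f''+Aq'')<0$. ∎

In the EP model the best response can be described completely. Let

$$\lambda(x)=\frac c\beta(1-x)e^{\beta x}.$$

**Lemma 2 (Best Responses in the EP Model).** There are $K>0$ and a continuous, strictly decreasing $X:[0,K]\to[0,1]$, with $\lambda(X(A))=A$, such that

$$B(A)=\{X(A)\}\ \text{ for }A<K,\qquad B(K)=\{0,\bar x\},\qquad B(A)=\{0\}\ \text{ for }A>K,$$

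where $\bar x=X(K)$. If $\beta>1$, then $\bar x>0$. If $\beta\le1$, then $\bar x=0$, $K=c/\beta$, and

$$x\in B(A)\iff 1-x=\min\{1,\,(A/K)\,e^{-\beta x}\}.\tag{4}$$

The proof is in Appendix A.1. We set $X(A)=0$ for $A>K$. When $\beta>1$, an agent whose stake passes $K$ switches abruptly to full-time management.

**Theorem 1 (Existence under Every Scheme).** In the model (1)–(2), a network has an equilibrium under every reward sharing scheme if and only if the technology has no jump or the network is aligned.

The proof is in Appendix A.2. Co-managers complement each other, because instruction from one raises the return to instruction from the other. A boss who is paid out of a subordinate's own output moves in the opposite direction to that subordinate. Alignment keeps these two effects off a common feedback loop. Without it, we can build a negative loop through three agents and place a jump where its fixed point would be.

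**Corollary 1.** In the EP model, a network has an equilibrium under every scheme if and only if $\beta\le1$ or the network is aligned.

**Example 1 (No Equilibrium).** Take four agents with edges $1\to2\to4$ and $3\to4$. Let $b=0$, $\beta=2$ and $\mu_k=1$, and let the only nonzero shares be $h_{12}=0.7$, $h_{24}=0.5$ and $h_{34}=5$. In equilibrium $x_4=1$, so

$$A_1=0.7\,x_2,\qquad A_2=0.5\,e^{-2x_3},\qquad A_3=5\,e^{-2(x_1+x_2)}.$$

Here $0.59<K<0.61$ and $\bar x>0.7$ (Appendix A.1). Every best response is thus $0$ or above $0.7$. Since $A_2<K$, we have $x_2>0.7$.

- Suppose $x_1=0$. Then $A_3\ge5e^{-2}>K$, so $x_3=0$ and $A_2=0.5>\lambda(0.8)$. Hence $x_2<0.8$ and $A_1<0.56<K$, which forces $x_1>0$.
- Suppose $x_1>0.7$. Then $A_3<5e^{-2.8}<K$, so $x_3>0.7$ and $A_2<0.13<\lambda(0.9)$. Hence $x_2>0.9$ and $A_1>0.63>K$, which forces $x_1=0$.

So there is no equilibrium. The productivities are positive and smooth and $f$ is strictly concave, so the example refutes Theorem 5 of Nath and Narayanaswamy (2013).

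Such failures survive small changes in the shares. Indeed, by compactness of $[0,1]^n$, the schemes that admit an equilibrium form a closed set. The failures can, however, be prevented by capping $h_{\max}=\max_i\sum_jh_{ij}$.

**Corollary 2 (Tight Cap on Shares).** Consider the EP model with $\beta>1$. If $h_{\max}\le K$, every acyclic network has an equilibrium. No number larger than $K$ has this property.

The proof is in Appendix A.3.

## 3 Reaching the Equilibrium of the Network

A *best response sequence* starts at any profile. At each step one agent moves to a best response, and every agent moves infinitely often.

**Definition 2 (Global Stability).** A game is *globally stable* if all its best response sequences converge to the same profile.

That profile is an equilibrium by continuity of the payoffs. It is the only one, since every equilibrium gives a constant sequence.

**Theorem 2 (Stability under Every Scheme).** In the EP model, the game on $G$ is globally stable under every reward sharing scheme if and only if $G$ is acyclic and aligned, and no agent has more than $1/\beta$ direct bosses.

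For trees, Nath and Narayanaswamy (2013, Theorem 2) obtain uniqueness when $\beta^2h_{\max}<1+b$. Theorem 2 removes this restriction on the shares whenever $\beta\le1$. It further allows two direct bosses when $\beta\le1/2$, three when $\beta\le1/3$, and so on, provided that the network is aligned.

On an unaligned acyclic network with $\beta\le1$, the proof constructs a best response cycle of length six. The instability does not come only from the size of these steps. For $\beta\le1$, consider the gradual adjustment

$$\dot x_i=X(A_i)-x_i,\qquad i\in N.\tag{5}$$

**Theorem 3 (Uniqueness without Stability).** In the EP model with $0<\beta\le1/2$, every acyclic network that is not aligned has a scheme with exactly one equilibrium, and that equilibrium is unstable under (5).

Both theorems are proved in Appendix B.

## 4 Computing Equilibria in General Networks

An *$\varepsilon$-equilibrium* is a pure profile at which no agent can gain more than $\varepsilon$ by deviating.

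For fixed $b$ and $\beta$, an $\varepsilon$-equilibrium of the EP model on an aligned network can be found with a number of payoff evaluations polynomial in $n$, $h_{\max}$ and $1/\varepsilon$. To do so, restrict efforts to a grid of mesh $\varepsilon/(c+\beta h_{\max})$. Lemma 1(a) and the existence argument of Appendix A.2 hold on the grid, where monotone iteration finds each fixed point. The result is an $\varepsilon$-equilibrium because $|\partial u_i/\partial x_i|\le c+\beta h_{\max}$.

Without alignment, the problem is hard even with bounded shares and constant $\varepsilon$.

**Theorem 4 (Hardness).** Fix $b\ge0$ and $\beta>0$ in the EP model, with $\mu_k=1$. There are $\varepsilon>0$ and a finite set of rational shares for which the following hold, even on acyclic networks with three levels and at most two direct bosses per agent.

(a) If $\beta>1$, it is NP-hard to distinguish games that have an equilibrium from games that have no $\varepsilon$-equilibrium.

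(b) If $\beta\le1$, it is PPAD-hard to find an $\varepsilon$-equilibrium.

The proof, in Appendix C, uses copies of the network of Example 1 as wires between top-level agents.

## 5 Related Work

The model is due to Nath and Narayanaswamy (2013). They prove existence on trees and derive the first-order conditions behind (4). For general networks they give a sufficient contraction condition for uniqueness, which depends on the shares. Our conditions are necessary and sufficient and involve only the chart and the technology. We know of no earlier characterization for this game. Matrix organizations have been studied from other angles, including coordination (Harris and Raviv, 2002) and robust communication (Laclau et al., 2020).

Milchtaich (2015) asks which topologies guarantee a pure equilibrium in weighted congestion games, and our question is of the same kind. For directed public goods games, Bayer et al. (2021) exhibit best response cycles and prove convergence on classes that include all acyclic networks. Acyclicity does not suffice here, because agents also react to the other bosses of their subordinates. Cao et al. (2026) find a four-player obstruction to pure equilibrium in a binary game of conformists, rebels and stubborn agents. It is one of many obstructions in that game, whereas a single pattern accounts for all acyclic networks here.

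Our tools are classical. Existence under complementarities goes back to Tarski (1955) and Topkis (1979). The bounding of adaptive play between extreme equilibria follows Milgrom and Roberts (1990), and the logarithmic metric in Lemma 5 is that of Thompson (1963). The link between negative feedback loops and the absence of fixed points is well known for discrete networks (Richard, 2010). Papadimitriou and Peng (2021) proved NP- and PPAD-hardness for directed public goods games. Our reductions start from their pure equilibrium problem and from the Pure-Circuit problem of Deligkas et al. (2022).

## 6 Summary and Future Work

Under multiplicative productivity, unity of command is stronger than equilibrium requires. In an acyclic organization it is enough that co-managers answer to the same people, and this is necessary for a guarantee whenever best responses can jump. In the EP model, the same condition and a limit of $1/\beta$ direct bosses characterize convergence under all schemes.

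Two questions remain open. We have not characterized the networks that guarantee uniqueness alone, which by Theorem 3 need not bring stability in a given game. We have also assumed that influence reaches along every directed path. If it stops after a bounded number of steps, the layers used in our proofs are no longer available.

# Appendices

## A Proofs of the Existence Results

### A.1 Proof of Lemma 2

We have $f(x)=\frac12-\frac c2(1-x)^2$. The derivative of $f(x)+Ae^{-\beta x}$ is $\beta e^{-\beta x}(\lambda(x)-A)$, and $\lambda'(x)$ has the sign of $\beta(1-x)-1$.

*Case 1: $\beta\le1$.* Then $\lambda$ decreases strictly from $K=c/\beta$ to $0$. The unique maximizer is $\lambda^{-1}(A)$ for $A\le K$ and $0$ for $A\ge K$. This is equivalent to (4).

*Case 2: $\beta>1$.* Then $\lambda$ rises from $c/\beta$ to its maximum $\lambda^*$ at $1-1/\beta$, and then falls to $0$. For $A\le\lambda^*$, let $X(A)$ be the root of $\lambda(x)=A$ on the falling branch. By the sign of the derivative, the only possible maximizers are $0$ and $X(A)$.

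Let $D(A)$ be the objective at $0$ minus the objective at $X(A)$. This continuous function is negative at $A=c/\beta$, where the objective increases on $[0,X(A)]$. It is positive at $A=\lambda^*$, where the objective decreases on $[0,1]$. So it vanishes at some $K$ in between, and $B(K)=\{0,X(K)\}$ with $X(K)>0$. Lemma 1(a) now determines $B(A)$ for all $A\ne K$. ∎

For Example 1, take $c=1$ and $\beta=2$, and write $y=1-x$. On the falling branch, $D(\lambda(x))=\lambda(x)-(1+y-y^2)/2$. This equals $0.5998\ldots-0.60295<0$ at $x=0.71$, and $0.6082\ldots-0.605>0$ at $x=0.70$. Hence $\bar x>0.7$ and $0.59<K<0.61$.

### A.2 Proof of Theorem 1

We first compute the term of (3) that belongs to $j\in E_i$. If $j$ is a partner of $i$, then $R_i\cup\{i\}=R_j\cup\{j\}$, and the term is

$$h_{ij}\,\frac{\mu_i}{\mu_j}\cdot\frac{x_j}{q(x_j)}.\tag{6}$$

If $i$ is a superior of $j$, then $R_i\cup\{i\}\subseteq R_j$, and the term is

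$$h_{ij}\,\mu_i\,x_j\prod_{k\in R_j\setminus(R_i\cup\{i\})}\mu_kq(x_k).\tag{7}$$

Group the agents into *layers* by their number of superiors. A layer is *deeper* if this number is larger.

**Lemma 3 (Layers).** Let $G$ be aligned.

(a) If $i$ has no partner, then $A_i$ depends only on deeper layers and on the co-managers of $i$. These co-managers lie in the layer of $i$ and have no partners, and $A_i$ is non-increasing in their efforts.

(b) If $i$ has a partner $k$, then $k$ lies in the layer of $i$. The stake $A_i$ depends only on deeper layers and on $x_k$, and is non-decreasing in $x_k$.

*Proof.* If $i$ is a superior of $k$, then so is every superior of $i$, and hence $k$ is deeper than $i$. Partners have the same superiors.

Let $i$ and $k$ be co-managers. A partner of $i$ would belong to $R_i=R_k$, giving a path from $i$ to $k$. So co-managers have no partners. Their superiors are then exactly their influencers, and they lie in the same layer.

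In (7), the agent $j$ is deeper than $i$. Each $k$ in the product influences $j$ but not $i$. Thus either $i$ is a superior of $k$, or $k$ is a co-manager of $i$. Both claims follow, since $q$ is decreasing and $x/q(x)$ is increasing. ∎

**Lemma 4 (Negative Loop).** If $G$ is not aligned, it has three agents, labelled $1,2,3$, with the following property. For all $a_1,a_2,a_3>0$ there is a scheme in which no other agent holds a share and, when those other agents choose $x^\circ$, the stakes are

$$A_1=a_1\varphi(x_2),\qquad A_2=a_2\,q(x_3),\qquad A_3=a_3\,q(x_1)q(x_2),\tag{8}$$

or

$$A_1=a_1\varphi(x_2),\qquad A_2=a_2\,\varphi(x_3),\qquad A_3=a_3\,\varphi(x_1).\tag{9}$$

Here $\varphi(x)$ is $x$ or $x/q(x)$. Which form occurs does not depend on $a_1,a_2,a_3$. If $G$ is acyclic, it is (8) with $\varphi(x)=x$.

*Proof.* Suppose (A1) fails. Then there are co-managers $2,3$, an agent $4$ influenced by both, and an agent $1\in R_2\setminus R_3$. Since $3$ does not influence $2$, agent $1$ is neither $3$ nor influenced by $3$. In particular the four agents are distinct.

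Among the agents $1,2,3$, the set $R_4$ contains all three, $R_3$ contains none, $R_2$ contains only $1$, and $R_1$ contains at most $2$. Let $h_{12},h_{24},h_{34}$ be the only positive shares. Then (3) takes the form (8), with $\varphi(x)=x/q(x)$ if $2\in R_1$ and $\varphi(x)=x$ otherwise. Each $a_i$ is a positive constant times the share of $i$, so it can be chosen freely.

If (A2) fails, take three mutual partners and let $h_{12},h_{23},h_{31}$ be the only positive shares. Then (6) gives (9). ∎

*Proof of Theorem 1.*

*Case 1: the technology has no jump.* The correspondence $\mathbf x\mapsto\prod_iB(A_i)$ has nonempty convex values and a closed graph. Kakutani's theorem gives an equilibrium.

*Case 2: $G$ is aligned.* Let each agent respond with $\max B(A_i)$, which is non-increasing in $A_i$ by Lemma 1(a). We fix efforts one layer at a time, starting from the deepest.

By Lemma 3(a), the joint response of the partnerless agents of the current layer is a non-decreasing self-map of a cube. It has a fixed point by Tarski's theorem. By Lemma 3(b), each of two partners responds to the other by a non-increasing map. The composition of these two maps is non-decreasing on $[0,1]$, so it also has a fixed point.

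The stakes in a layer do not depend on the layers that are fixed later. The final profile is therefore an equilibrium.

*Case 3: the technology has a jump and $G$ is not aligned.* Use Lemma 4 with $a_2=a_3=\tau$, where $\tau$ is so small that $A_2,A_3\le A_0$ for all values of $x_1,x_2,x_3$. In any equilibrium the agents without shares choose $x^\circ$.

We claim that, given $x_1=s$, the best response conditions of agents $2$ and $3$ force $x_2=\zeta(s)$, where $\zeta$ is positive, strictly increasing and independent of $a_1$. Under (9), this holds with

$$\zeta(s)=X\big(\tau\varphi(X(\tau\varphi(s)))\big).$$

Under (8), the conditions give $x_2=\Psi(s,x_2)$, where

$$\Psi(s,z)=X\Big(\tau\,q\big(X(\tau\,q(s)q(z))\big)\Big).$$

By Lemma 1(b), $\Psi$ takes values in $(0,1]$ and is strictly increasing in $s$. Also $|\partial\Psi/\partial z|\le1/2$ once $\tau$ is small enough. So $z-\Psi(s,z)$ is strictly increasing in $z$ and strictly decreasing in $s$, and it has a unique zero $\zeta(s)\in(0,1]$. The claim follows.

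Now choose $K$ such that $B(K)$ is not an interval. Then $K>0$, and there is a point $s^*\notin B(K)$ with $\min B(K)<s^*<\max B(K)$. Set

$$a_1=K/\varphi(\zeta(s^*)).\tag{10}$$

Suppose an equilibrium has $x_1=s$.

- If $s<s^*$, then $A_1<K$, and Lemma 1(a) gives $s\ge\max B(K)>s^*$.
- If $s>s^*$, then $A_1>K$, and Lemma 1(a) gives $s\le\min B(K)<s^*$.
- If $s=s^*$, then $A_1=K$, and $s$ is not a best response.

Each case is contradictory, so there is no equilibrium. ∎

### A.3 Proof of Corollary 2

On an acyclic network every term of $A_i$ has the form (7), so $A_i\le h_{\max}\le K$. On $[0,K]$, the function $X$ is a continuous selection from $B$. Brouwer's theorem applied to $\mathbf x\mapsto(X(A_i))_{i\in N}$ gives an equilibrium.

For tightness, apply Case 3 above to the network of Example 1 with $\mu_k=1$. There $h_{12}=a_1$ and $h_{24}=h_{34}=\tau$. As $\tau\to0$ we have $\zeta(s^*)\to1$, so (10) gives $h_{\max}\to K$. ∎

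## B Proofs of the Stability Results

### B.1 Proof of Theorem 2

Uniqueness within a layer comes from the next lemma.

**Lemma 5.** Let $\Lambda$ be a finite set. Let $C_j\subseteq\Lambda$ be finitely many sets with $\beta|C_j|\le1$, and let $\alpha_{ij}\ge0$. Then the system

$$y_i=\min\Big\{1,\ \sum_j\alpha_{ij}\exp\Big(\beta\sum_{k\in C_j}y_k\Big)\Big\},\qquad i\in\Lambda,\tag{11}$$

has at most one solution.

*Proof.* Let $\mathbf y$ and $\mathbf y'$ be distinct solutions. A coordinate $i$ with all $\alpha_{ij}=0$ vanishes in both. Every other coordinate lies in $(0,1]$ in both. Let $\Delta>0$ be the largest value of $|\ln y_i-\ln y_i'|$ over these other coordinates.

The logarithm has slope greater than $1$ on $(0,1)$, so $|y_k-y'_k|<\Delta$ for every $k$. Each exponent in (11) therefore differs between the two solutions by less than $\Delta$. The same then holds for the logarithm of each nonzero right-hand side, contradicting the choice of $\Delta$. ∎

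*Sufficiency.* A network without edges is trivially stable. Otherwise some agent has a direct boss, so $\beta\le1$. The best response $X$ is then single-valued and continuous.

We first show that $\beta|R_j\cap\Lambda|\le1$ for every agent $j$ and layer $\Lambda$. Let $C=R_j\cap\Lambda$ be nonempty. No member of $C$ influences another. Among the agents influenced by all of $C$, choose $j'$ with the fewest superiors.

Suppose some $i\in C$ is not a direct boss of $j'$. Then $i$ influences a superior $k$ of $j'$, and $k\notin C$. By the choice of $j'$, some $i'\in C$ does not influence $k$. Nor does $k$ influence $i'$, since $i$ does not. So $k$ and $i'$ are co-managers with $i\in R_k\setminus R_{i'}$, contradicting (A1). Thus $C$ consists of direct bosses of $j'$, and $\beta|C|\le1$.

We now use induction on the layers, starting from the deepest. Assume that, in every best response sequence, the efforts in the layers deeper than $\Lambda$ converge to the same limits. Let $\Phi:[0,1]^\Lambda\to[0,1]^\Lambda$ be the joint best response of $\Lambda$ when those efforts are at their limits. It is continuous, and it is non-decreasing by Lemma 3.

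By (4) and (7), the fixed point equation of $\Phi$, written in the variables $y_i=1-x_i$, has the form (11) with $C_j=R_j\cap\Lambda$. So $\Phi$ has exactly one fixed point $\mathbf z^*$.

Take any best response sequence, and let $\underline{\mathbf z}$ and $\overline{\mathbf z}$ be its coordinatewise lower and upper limits on $\Lambda$. For every $\delta>0$, the efforts in $\Lambda$ eventually lie between $\underline{\mathbf z}-\delta$ and $\overline{\mathbf z}+\delta$, and the deeper efforts eventually lie within $\delta$ of their limits. Every agent moves again after that time. Monotonicity and continuity give, as $\delta\to0$,

$$\overline{\mathbf z}\le\Phi(\overline{\mathbf z}),\qquad\underline{\mathbf z}\ge\Phi(\underline{\mathbf z}).$$

The iterates of $\Phi$ from $\overline{\mathbf z}$ increase to a fixed point, so $\overline{\mathbf z}\le\mathbf z^*$. Likewise $\underline{\mathbf z}\ge\mathbf z^*$. The efforts in $\Lambda$ therefore converge to $\mathbf z^*$, which completes the induction.

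*Necessity.* In each case below, agents who are not mentioned hold no shares and choose effort $1$.

*Case 1: $\beta>1$ and $G$ has an edge $i\to j$.* Choose $h_{ij}$ so that $A_i=K$. Both $x_i=0$ and $x_i=\bar x$ give equilibria.

In the remaining cases $\beta\le1$.

*Case 2: $G$ has a directed cycle.* Take partners $i,k$. By (6), we can choose $h_{ik}$ and $h_{ki}$ so that $A_i=Kx_ke^{\beta x_k}$ and $A_k=Kx_ie^{\beta x_i}$. Both $(x_i,x_k)=(0,1)$ and $(1,0)$ give equilibria.

*Case 3: $G$ is acyclic and some $j$ has a set $C$ of $d>1/\beta$ direct bosses.* No member of $C$ influences another. By (7), we can choose the shares $h_{ij}$, $i\in C$, so that

$$A_i=K\exp\Big(-\beta\sum_{k\in C\setminus\{i\}}x_k\Big).$$

By (4), a common effort $x$ on $C$ gives an equilibrium if $1-x=e^{-\beta dx}$. One solution is $x=0$. The function $1-x-e^{-\beta dx}$ has positive slope at $0$ and is negative at $1$, so there is a second solution in $(0,1)$.

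*Case 4: $G$ is acyclic and not aligned.* Use (8) with $\varphi(x)=x$. Put $a_3=Ke^{\beta/2}$ and $\eta=X(Ke^{-\beta/2})>0$. Since $\lambda(0)=K$, there is $\delta\in(0,1/2]$ with $\lambda(\delta)e^{\beta\eta}\ge K$. Put $a_2=\lambda(\delta)e^{\beta\eta}$ and $a_1=K/\delta$. When the agents move in the order $3,2,1,3,2,1$, the efforts $(x_1,x_2,x_3)$ follow the cycle

$$(1,0,0)\to(1,0,\eta)\to(1,\delta,\eta)\to(0,\delta,\eta)\to(0,\delta,0)\to(0,0,0)\to(1,0,0).$$

Moves of the other agents can be inserted without changing the profile. This best response sequence does not converge. ∎

### B.2 Proof of Theorem 3

Use (8) with $\varphi(x)=x$ and, for a small $\delta>0$,

$$a_1=\lambda(\tfrac12)/\delta,\qquad a_2=\lambda(\delta)e^{\beta/2},\qquad a_3=\lambda(\tfrac12)e^{\beta(1/2+\delta)}.$$

Then $(x_1,x_2,x_3)=(\frac12,\delta,\frac12)$, with all other efforts equal to $1$, is an equilibrium.

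*Uniqueness.* For fixed $x_1$, the best response conditions of agents $2$ and $3$ have the form (11) with the single set $\{2,3\}$. Since $2\beta\le1$, they have a unique solution. Their joint response is non-decreasing in $x_1,x_2,x_3$. If $x_1$ is raised, iterating this response from the old solution gives a sequence that increases to the new one. So the solution is non-decreasing in $x_1$.

Two equilibria with $x_1<x_1'$ would thus have $x_2\le x_2'$. Then $x_1=X(a_1x_2)\ge X(a_1x_2')=x_1'$, a contradiction.

*Instability.* The set on which all other agents choose $1$ is invariant under (5), so it suffices to consider agents $1,2,3$. Put

$$\gamma(x)=-\frac{\lambda(x)}{\lambda'(x)}=\frac{1-x}{1-\beta(1-x)}.$$

At the equilibrium, the nonzero entries of the Jacobian $J$ of the joint best response are

$$J_{12}=-\gamma(\tfrac12)/\delta,\qquad J_{23}=\beta\gamma(\delta),\qquad J_{31}=J_{32}=\beta\gamma(\tfrac12).$$

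Its characteristic polynomial is $t^3-\kappa t+\kappa\gamma(\frac12)/\delta$, where $\kappa=\beta^2\gamma(\delta)\gamma(\frac12)$.

As $\delta\to0$, $\kappa$ tends to a positive finite limit and the constant term tends to $+\infty$. So one real root tends to $-\infty$. The roots sum to zero, and hence for small $\delta$ some root has real part greater than $1$. The linearization $J-I$ of (5) then has an eigenvalue with positive real part, so the equilibrium is unstable. ∎

## C Proof of Theorem 4

We use two known results.

**Fact 1** (Chvátal, 1973; for the degree bound, see Papadimitriou and Peng, 2021, Theorem 3.1). Given a loopless digraph with in-degrees at most three, it is NP-complete to decide whether it has a *kernel*. This is an assignment of bits $z_u$ to the vertices such that $z_u=1$ exactly when $z_v=0$ for all predecessors $v$ of $u$.

**Fact 2** (Deligkas et al., 2022, Theorem 2.1). The following problem is PPAD-complete. We are given nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. We must assign values in $\{0,1,\bot\}$ that satisfy these rules.

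- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Wires.** We use two *windows* $[\ell,\ell']$, namely $W_1=[\frac15,\frac25]$ and $W_2=[\frac35,\frac45]$. For each, fix a rational $t$ with $Ke^{\beta\ell}<t<Ke^{\beta\ell'}$. If $\beta>1$, put $\eta=\bar x$. If $\beta\le1$, let $\eta>0$ be the smaller of the two numbers $X(te^{-\beta\ell'})$. Fix a rational $L>K/\eta$.

The network has *top agents*, who have no influencers, joined by wires. A wire from $v$ to $u\ne v$, with a given window, adds two new agents $r,w$ and the edges $u\to r\to w$ and $v\to w$. Its shares are $h_{ur}=L$ and $h_{rw}=t$. We call $v$ an *input* of $u$. Each top agent will have at most three incoming wires, and all other shares are zero.

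The network is acyclic, has three levels, and gives each agent at most two direct bosses. By (7),

$$A_w=0,\qquad A_r=t\,x_we^{-\beta x_v},\qquad A_u=L\sum_{\text{wires into }u}x_r.$$

Suppose $u$ and the new agents of its incoming wires all play best responses. On each such wire $x_w=1$. Further, $x_r=0$ if $x_v\le\ell$, and $x_r\ge\eta$ if $x_v\ge\ell'$. If $\beta>1$, then $x_r\in\{0\}\cup[\eta,1]$ whatever $x_v$ is. Consequently:

1. If every input of $u$ is at or below the left end of its window, then $x_u=1$.
2. If some input of $u$ is at or above the right end of its window, then $x_u=0$.
3. If $\beta>1$, then $x_u\in\{0,1\}$.

There is $\varepsilon>0$, depending only on $b$ and $\beta$, such that these three statements hold in every $\varepsilon$-equilibrium, with $x_u=1$ relaxed to $x_u>\frac45$ and $x_u=0$ relaxed to $x_u<\frac15$.

To see this, note that the payoffs of $u$ and of the new agents of its incoming wires depend on at most ten efforts, and that there are finitely many configurations of these wires. If the claim failed, one statement would fail in one configuration along a sequence $\varepsilon\to0$. At a limit point of the efforts involved, these agents would play exact best responses. The hypothesis and the failure of the relaxed conclusion are closed conditions, so both would hold at that point. This contradicts the exact statement.

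Read the effort of a top agent as $0$ if it is at most $\frac15$, as $1$ if it is at least $\frac45$, and as $\bot$ otherwise.

**Part (a).** Given a digraph as in Fact 1, create a top agent for each vertex and a wire with window $W_1$ for each arc.

Suppose $z$ is a kernel. Put $x_u=z_u$ for the top agents and $x_w=1$ on each wire, and let each $r$ play a best response. By statements 1 and 2, this is an equilibrium.

Conversely, in an $\varepsilon$-equilibrium every top agent reads as a bit, by statement 3. By statements 1 and 2, these bits form a kernel.

**Part (b).** Given an instance as in Fact 2, create a top agent for each node. For a NOR gate, wire both inputs to the output with window $W_1$. Statements 1 and 2 enforce the gate.

For a PURIFY gate with input $v$ and outputs $u_1,u_2$, add two top agents $s_1,s_2$. For $k=1,2$, wire $v$ to $s_k$ with window $W_k$, and wire $s_k$ to $u_k$ with window $W_1$. Then $u_k$ reads as $0$ if $x_v$ is at or below the left end of $W_k$, and as $1$ if $x_v$ is at or above its right end.

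Both outputs therefore copy $v$ when $v$ reads as a bit. In every case $x_v\ge\frac25$ or $x_v\le\frac35$, so at least one output reads as a bit. Every $\varepsilon$-equilibrium thus yields a solution of the given instance. ∎
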